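# SEQUENTIAL ESTIMATION OF DATA-SELECTED REGRESSION FUNCTIONALS AND THE PRICE OF A FEW STAGES OF ADAPTIVITY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a pair $(X,Y)$, where $X\in R^p$ has density $f$. Put $m(x)=E(Y\mid X=x)$ and $h=mf$, and suppose that

$$E(Y^2\mid X=x)\,f(x)\le\sigma^2\quad\text{for all }x.\tag{1.1}$$

Norms and inner products of functions are those of $L_2(R^p)$, so that $\|h\|\le\sigma$. The first $t$ pairs generate the $\sigma$-field $\mathcal F_t$.

Ahmad and Lin (1976) gave kernel estimates of $h$ and $m$ that are updated as each pair arrives, and studied the joint distribution of the regression estimate at points fixed in advance. Someone who watches a running estimate, however, chooses what to ask after seeing it. Call a *selection rule* any sequence of functions $v_t$, depending measurably on the first $t$ pairs, with $\|v_t\|\le1$. The quantity to be estimated at time $t$ is

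$$\psi_t=\langle v_t,h\rangle=\int v_t(x)\,m(x)f(x)\,dx.\tag{1.2}$$

Examples are a contrast between regions suggested by the data, and the cross term in the prediction error of a fitted regression function. Since $v_t$ may use all $t$ pairs, none is left over for validation.

If $v_t$ is fixed in advance, the error is $O(t^{-1/2})$. For arbitrary $v_t$ one can substitute an estimate of $h$ in (1.2) and accept its $L_2$ error $r$, as in the method of Scheffé (1953). The following recursion does better. Take a starting time $n$, an $\mathcal F_n$-measurable estimate $\tilde h$ (for instance that of Ahmad and Lin), and an integer $\ell\ge1$. Set $g_t=\tilde h$ for $n\le t<n+\ell$, and for $t\ge n$ let

$$T_t=\langle v_t,g_t\rangle,\qquad H_t=\frac1\ell\sum_{j=t+1}^{t+\ell}Y_jv_t(X_j),\qquad g_{t+\ell}=g_t+(H_t-T_t)v_t.\tag{1.3}$$

The estimate $T_t$ uses only the first $t$ pairs and the functions selected so far.

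Section 2 shows that the root mean square error of $T_t$, averaged over $n\le t<2n$, is at most a constant times the *geometric mean* of $n^{-1/2}$ and $r$, for every selection rule. For bounded responses and a bounded design density on the unit cube, it follows that the current prediction error of any bounded regression estimate can be tracked with time-averaged error $O(n^{-1/4})$. No smoothness or stability is assumed.

Sections 3 and 4 concern the following model.

**(H)** $X$ is uniform on $[0,1]^p$, and $Y=m(X)+\varepsilon$ with $\varepsilon$ standard normal and independent of $X$. The function $m$ lies in the unit ball $\mathcal M$ of the Hölder space of order $s>0$; in particular $|m|\le1$.

Here $h=m$ on the cube and (1.1) holds with $\sigma^2=2$. Write $K=K_n=n^{p/(2s+p)}$. For the least favorable selection rule, which the statistician is allowed to know, we obtain the following orders.

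| When the estimate is judged | $n\times$ minimax mean square error |
|---|---|
| On average over $n\le t<2n$ | $K^{1/2}$, attained by (1.3) |
| At the prescribed time $n$ | between $K^{2/3}$ and $K^{3/4}$ |
| At a least favorable stopping time in $[n,2n]$ | $K$ |

Section 5 turns to linear regression with $d\ge3$ coefficients, standard normal errors and unrestricted covariates, observed in $k$ adaptively designed stages under a known protocol. The worst-case inflation of the mean square error of one coefficient lies between the orders $d^{2/3}$ and $d^{3/4}$ for $k=2$. It is of order $d^{1/2}$ for $k=2$ with a randomized first-stage precision, and of order $kd$ for every $k\ge3$. In both settings the gap between the exponents $2/3$ and $3/4$ is left open.

Berk et al. (2013) protect against all selections simultaneously. Benjamini, Hechtlinger and Stark (2019) and Zrnic and Fithian (2024) gain from knowing the rule, by an amount that depends on the rule or on the data. Dwork et al. (2015) restrict the selector's access to the sample. For prediction error, leave-one-out bounds such as those of Devroye and Wagner (1979) need stability, while progressive validation (Blum, Kalai and Langford, 1999) estimates the average error of past fits. Elder (2016) and Gastpar et al. (2024) give impossibility results at a prescribed sample size, without smoothness assumptions. We know of no earlier result that improves Scheffé's order by a power of the dimension for every rule.

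The damage that adaptive design can do to least squares goes back to Lai and Wei (1982). Lower bounds are due to Lattimore (2023) in continuous time, Khamaru et al. (2021) for linear regression, and Hu and Simchi-Levi (2026) for kernel regression. As far as we know, they do not determine the dependence on the number of stages.

The letters $c,C$ denote positive constants. They depend only on $s$ and $p$ under (H), and are absolute in Section 5. We need the following form of the minimax theorem of Fan (1953). It applies because the estimates form a convex weak\* compact subset of $L_\infty$, on which each risk is convex and lower semicontinuous.

LEMMA A. *Let $Z$ have a law in a dominated family $\{P_\theta\}$, let $|\psi(Z,\theta)|\le D$, and let $\lambda\ge0$ be convex on $R$. Suppose that for each finitely supported prior some estimate $T$ with $|T|\le D$ has Bayes risk $E\lambda(T-\psi)\le b$. Then some estimate satisfies $E_\theta\lambda(T-\psi)\le b$ for all $\theta$.*

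## 2. Accuracy of the sequential estimate.

The update in (1.3) is a step of Kaczmarz's method. Running $\ell$ interleaved copies to absorb a delay is a device of Weinberger and Ordentlich (2002). Charging each wrong answer to a decrease of a potential is familiar from Hardt and Rothblum (2010). Here the observations that arrive after time $t$ supply the correction for time $t$.

**THEOREM 1.** *Assume (1.1) and $E\|\tilde h-h\|^2\le r^2$, where $0<r\le\sigma$. For an integer $w\ge1$ take $\ell=\lceil\sigma\sqrt w/r\rceil$. Then, for every selection rule,*

$$\frac1w\sum_{t=n}^{n+w-1}E(T_t-\psi_t)^2\le\frac{3\sigma r}{\sqrt w}.$$

*In particular, $\tilde h=0$ and $\ell=\lceil\sqrt w\rceil$ give the bound $3\sigma^2/\sqrt w$.*

PROOF. Since $\|v_t\|\le1$,

$$\begin{aligned}\|g_{t+\ell}-h\|^2&\le\|g_t-h\|^2+2(H_t-T_t)(T_t-\psi_t)+(H_t-T_t)^2\\&=\|g_t-h\|^2+(H_t-\psi_t)^2-(T_t-\psi_t)^2.\end{aligned}$$

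Given $\mathcal F_t$, the terms averaged in $H_t$ are independent, with mean $\psi_t$ and second moment at most $\sigma^2$. Hence

$$E(H_t-\psi_t)^2\le\sigma^2/\ell.\tag{2.1}$$

Take expectations and sum over $t$. The squared norms telescope with step $\ell$, leaving

$$\sum_{t=n}^{n+w-1}E(T_t-\psi_t)^2\le\ell r^2+\frac{w\sigma^2}{\ell}\le2\sigma r\sqrt w+r^2.\qquad\square$$

COROLLARY. *Suppose that $X\in[0,1]^p$, $f\le B$ and $|Y|\le1$. Let $\hat m_t$ be any $\mathcal F_t$-measurable regression estimates with $|\hat m_t|\le1$, and let $L_t=E[(Y-\hat m_t(X))^2\mid\mathcal F_t]$ for a fresh pair $(X,Y)$. For each $w$ there are $\mathcal F_t$-measurable estimates $\hat L_t$, which use neither $f$ nor $B$, such that*

$$\frac1w\sum_{t=1}^wE(\hat L_t-L_t)^2\le\frac{36B}{\sqrt w}.$$

PROOF. Set $\hat m_t=0$ outside the cube. Then $L_t=EY^2-2\langle\hat m_t,h\rangle+\langle\hat m_t^2,f\rangle$. Estimate the first term by a sample mean and the second by (1.3) with $\tilde h=0$. Estimate the third in the same way, with every $Y_j$ replaced by 1. By Minkowski's inequality, the square root of the average is at most

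$$\Big(\frac1{4w}\sum_{t\le w}\frac1t\Big)^{1/2}+3\Big(\frac{3B}{\sqrt w}\Big)^{1/2}\le6B^{1/2}w^{-1/4}.\qquad\square$$

## 3. Estimation at a prescribed sample size.

Theorem 1 allows exceptional times. We now show that under (H) a known selection rule permits a gain at every time. The reason is that the Bayes risk for $m$ cannot fall too fast at any single step. That it cannot fall fast at *most* steps is the idea of the pinning lemma of Montanari (2008). The bound for each step comes from Gaussian integration by parts (Stein, 1981).

Let $\mathcal S_t$ be the space of piecewise polynomials of degree less than $s$ on a partition of $[0,1]^p$ into $\lceil K_t^{1/p}\rceil^p$ equal cubes. It has dimension at most $CK_t$, and it approximates each $m\in\mathcal M$ uniformly to within $C(K_t/t)^{1/2}$. Its projection kernel $\Pi$ satisfies $\|\Pi(x,\cdot)\|^2\le CK_t$. For independent, identically distributed, centered vectors in a Hilbert space, $E\|\sum_{j\le t}\zeta_j\|^4\le3t^2E\|\zeta_1\|^4$. Thus $\tilde m_t=t^{-1}\sum_{j\le t}Y_j\Pi(X_j,\cdot)$ satisfies

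$$\sup_{m\in\mathcal M}E\|\tilde m_t-m\|^4\le C(K_t/t)^2.\tag{3.1}$$

LEMMA 1. *Let $(\alpha,F)$ take finitely many values, with $\alpha\in R^N$ and $F$ in a Hilbert space. Let $Z=\alpha+\xi$, where $\xi$ is standard normal and independent of $(\alpha,F)$, and put $a(z)=E(F\mid Z=z)$. If $P$ is an orthogonal projection of rank $\nu$ and $|(I-P)\alpha|^2\le b$, then*

$$E\sum_{j=1}^N\|\partial_ja(Z)\|^2\le\tfrac12(2\nu+b)^{1/2}\big(E\|F-a(Z)\|^4\big)^{1/2}.$$

PROOF. Differentiating Bayes' formula gives $\partial_ja(Z)=E[(F-a)\alpha_j\mid Z]$. Since $E[F-a\mid Z]=0$, we may replace $\alpha$ in this formula by $U=\alpha-PZ=(I-P)\alpha-P\xi$. Therefore

$$E\sum_j\|\partial_ja\|^2=E\sum_jU_j\langle\partial_ja,F-a\rangle=-\tfrac12E\sum_jU_j\,\partial_j\|F-a\|^2.$$

The function $a$ and its first derivatives are bounded. Integration by parts in $\xi$, with $(\alpha,F)$ fixed, turns the last expression into

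$$\tfrac12E\Big[\|F-a\|^2\big\{|P\xi|^2-\nu-\xi'(I-P)\alpha\big\}\Big].$$

The quantity in braces has second moment at most $2\nu+b$. Schwarz's inequality completes the proof. $\square$

LEMMA 2. *Assume (H), give $m$ a finitely supported prior on $\mathcal M$, and put $a_t=E(m\mid\mathcal F_t)$. Then, for all $t\ge1$,*

$$E\|a_t-a_{t-1}\|^2\le CK_t^{3/2}t^{-2}.$$

PROOF. Condition on $\mathcal F_{t-1}$ and $X_t$. Then $a_t$ is a function $A(Y_t)$ with mean $a_{t-1}$. The density $q$ of $Y_t$ is a mixture of $N(u,1)$ densities with $|u|\le1$, so $|(\log q)'(y)+y|\le1$. For $y\ge0$ this gives

$$\int_y^\infty zq(z)\,dz\le q(y)\int_0^\infty(y+x)e^{x-yx-x^2/2}\,dx\le Cq(y),$$

and the symmetric bound holds for $y\le0$. Schwarz's inequality and Fubini's theorem now yield

$$E\|A(Y_t)-a_{t-1}\|^2\le E\|A(Y_t)-A(0)\|^2\le E\Big[Y_t\int_0^{Y_t}\|A'(y)\|^2dy\Big]\le CE\|A'(Y_t)\|^2.$$

Remove the conditioning. The pairs are exchangeable and $a_t$ is symmetric in them, so

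$$E\|a_t-a_{t-1}\|^2\le\frac Ct\,E\sum_{j=1}^t\Big\|\frac{\partial a_t}{\partial Y_j}\Big\|^2.\tag{3.2}$$

Apply Lemma 1 given $X_1,\dots,X_t$, with $F=m$ and $\alpha=(m(X_j))_{j\le t}$. Let $P$ project on $\{(g(X_j))_{j\le t}:g\in\mathcal S_t\}$, so that $\nu,b\le CK_t$. By Jensen's inequality and (3.1),

$$E\|m-a_t\|^4\le16E\|m-\tilde m_t\|^4\le C(K_t/t)^2.$$

The expectation on the right of (3.2) is therefore at most $CK_t^{3/2}/t$. $\square$

**THEOREM 2.** *Assume (H) and $n\ge2$. For every selection rule there is an $\mathcal F_n$-measurable estimate $T$, depending on the rule, with*

$$\sup_{m\in\mathcal M}E(T-\psi_n)^2\le CK^{3/4}/n.\tag{3.3}$$

*For every $0<S\le n$ there is also such an estimate with*

$$\sup_{m\in\mathcal M}P\big(|T-\psi_n|\ge\sqrt{S/n}\big)\le CK^{3/2}S^{-2}\log n.\tag{3.4}$$

PROOF. Fix a finitely supported prior and put $\Gamma=K^{3/2}n^{-2}$. The bound in Lemma 2 decreases with $t$, and martingale increments are orthogonal. Hence $E\|a_{n+\ell}-a_n\|^2\le C\ell\Gamma$ for every $\ell$. The $\ell$ further observations are used only in the analysis.

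The posterior mean $\langle v_n,a_{n+\ell}\rangle$ estimates $\psi_n$ at least as well as $H_n$ does. By (2.1),

$$E\langle v_n,m-a_n\rangle^2=E\langle v_n,m-a_{n+\ell}\rangle^2+E\langle v_n,a_{n+\ell}-a_n\rangle^2\le\frac2\ell+C\ell\Gamma.$$

Take $\ell=\lceil\Gamma^{-1/2}\rceil$. Since $|\psi_n|\le1$, Lemma A gives (3.3).

For (3.4) put $\rho=\frac13\sqrt{S/n}$. Replace $H_n$ by the median $H$ of $\lceil16\log n\rceil$ means of the same form, over disjoint groups of size $\lceil8/\rho^2\rceil$, and truncate $H$ to $[-1,1]$. This uses $\ell\le C\rho^{-2}\log n$ further observations. By the inequalities of Chebyshev and Hoeffding, the event $B=\{|H-\psi_n|>\rho\}$ has probability at most $n^{-2}\le\Gamma$.

We have $|H-\psi_n|\le\rho+2\cdot1_B$, and hence $|H-\langle v_n,a_{n+\ell}\rangle|\le\rho+2P(B\mid\mathcal F_{n+\ell})$. Thus

$$\big(|\langle v_n,a_n\rangle-\psi_n|-2\rho\big)_+\le\|a_{n+\ell}-a_n\|+2\cdot1_B+2P(B\mid\mathcal F_{n+\ell}).$$

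The right side has second moment at most $C\ell\Gamma$. Apply Lemma A with $\lambda(x)=(|x|-2\rho)_+^2$, and then Markov's inequality. $\square$

## 4. Lower bounds and minimax rates.

We construct priors under which the posterior is divided between two distant sets, and let the selection rule point from one to the other. Elder (2016) used error-correcting codes to produce such posteriors. We use many independent random codes, each near its decoding threshold, and balance their number against their length.

Let $\theta\in\{-1,1\}^S$, and observe independent variables $Z_i\sim N(\tau_i\theta_i,\tau_i)$ with known $\tau_i\ge0$. The likelihood at $u\in\{-1,1\}^S$ is proportional to

$$\Lambda(u)=\exp\sum_{i=1}^S\iota(u_iZ_i),\qquad\iota(z)=z-\log\cosh z,$$

and $\Lambda$ has average 1 over $\{-1,1\}^S$. Put $\kappa(\tau)=E\iota(\zeta)$, where $\zeta\sim N(\tau,\tau)$. Then

$$|\iota'|\le2,\qquad\kappa'(\tau)=E\big(\iota'+\tfrac12\iota''\big)(\zeta)=\tfrac12E(1-\tanh\zeta)^2\in(0,2].\tag{4.1}$$

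A list of words $u^1,\dots,u^M\in\{-1,1\}^S$ defines a prior: with probability $1/2$ choose an entry of the list uniformly, and otherwise choose $\theta$ uniformly from $\{-1,1\}^S$.

Call the posterior *$\delta$-split at $u$* if it gives mass at least $1/100$ to each of two sets: the point $u$, and the words that differ from $u$ in at least $\delta S$ places. On these sets $u'\theta=S$ and $u'\theta\le S-2\delta S$, respectively. In that case, for every estimate $T$, randomized or not,

$$P(|T-u'\theta|\ge\delta S\mid\text{data})\ge1/100.\tag{4.2}$$

LEMMA 3. *Let $\delta S\ge4$. The posterior is $\delta$-split at $u^k$ if the following three conditions hold.*

(i) *$M/23\le\Lambda(u^k)\le M$.*

(ii) *$\sum_{l\ne k}\Lambda(u^l)\le2M$.*

(iii) *$u_i^kZ_i\le1$ for at least $20\delta S$ indices $i$.*

PROOF. The entries of the list and the uniform component have posterior weights proportional to $\Lambda(u^1),\dots,\Lambda(u^M)$ and $M$. These numbers sum to at most $4M$. So $u^k$ has mass at least $1/92$, and the uniform component has mass at least $1/4$.

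Within that component the coordinates are independent under the posterior. Each coordinate in (iii) differs from $u_i^k$ with probability at least $1/(1+e^2)>1/10$. By Chebyshev's inequality, at least $\delta S$ of them differ with probability at least $1/2$. $\square$

LEMMA 4. *For each $C_1$ there are positive $C_2,\delta,S_0$ with the following property. Let $S\ge S_0$, $W\ge\sqrt S$ and $J\in R$. Draw $U$ uniformly from $[J-C_2W,J+C_2W]$, draw a list of $M=\lceil e^U\rceil$ independent uniform words, and draw $\theta$ from the resulting prior. If*

$$\sum_i\tau_i\le C_1S,\qquad\Big|\sum_i\kappa(\tau_i)-J\Big|\le C_1W,\tag{4.3}$$

*then the posterior given the list and $Z$ is $\delta$-split with probability at least $\delta/W$.*

PROOF. Condition on the event, of probability $1/2$, that $\theta$ is drawn from the list, say $\theta=u^k$. The variables $\theta_iZ_i$ are independent $N(\tau_i,\tau_i)$ and are independent of $U$. Put $I=\log\Lambda(\theta)$. For suitable constants, each of the following events has probability at least $0.9$.

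(a) $|I-J|\le C_2W-1$. Indeed $EI=\sum\kappa(\tau_i)$, and $\operatorname{Var}I\le4C_1S$ by (4.1).

(b) $I\ge-3$. Indeed $Ee^{-I}=\prod_i\frac12(1+Ee^{-2\theta_iZ_i})=1$.

(c) Condition (iii). Indeed at least half of the $\tau_i$ are at most $2C_1$, and for these indices $P(\theta_iZ_i\le1)$ is bounded below.

Given (a)–(c), we have $I\le U\le I+1$ with probability $1/(2C_2W)$. Then $e^I\le M\le e^{I+1}+1\le23e^I$, which is (i). Given $U,k,\theta$ and $Z$, the other words are uniform, so (ii) holds with probability at least $1/2$ by Markov's inequality. Apply Lemma 3, decreasing $\delta$ and increasing $S_0$ if necessary. $\square$

To pass to regression, divide $[0,1]^p$ into cubes of side $a=1/\lceil K^{1/p}\rceil$. Let $\phi_i$ be the translate to the $i$-th cube of $a^s\phi(\cdot/a)$, where $\phi\ne0$ is a fixed, sufficiently small, smooth function supported inside the unit cube. Then $\sum\theta_i\phi_i\in\mathcal M$ whenever all $|\theta_i|\le1$. Also $\|\phi_i\|^2=\gamma/n$ with $c\le\gamma\le1$. Given the design, the sufficient statistics at time $t$ follow the model above, with

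$$Z_{i,t}=\sum_{j\le t}\phi_i(X_j)Y_j,\qquad\tau_{i,t}=\sum_{j\le t}\phi_i(X_j)^2.$$

Let $B$ be a set of $S$ indices and let $t\le2n$. Since $\sum\phi_i^2\le1$, the Efron–Stein inequality and (4.1) give

$$E\tau_{i,t}=\frac{t\gamma}n\le2,\qquad\operatorname{Var}\sum_{i\in B}\kappa(\tau_{i,t})\le4tE\Big(\sum_{i\in B}\phi_i(X)^2\Big)^2\le8S.\tag{4.4}$$

LEMMA 5. *Assume (H). Let $w,S$ be integers with $1\le w\le n$ and $C\le S\le K$. There is a selection rule such that all $\mathcal F_t$-measurable estimates $T_t$ satisfy*

$$\sup_{m\in\mathcal M}\frac1w\sum_{t=n}^{n+w-1}P\big(|T_t-\psi_t|\ge c\sqrt{S/n}\big)\ge c\min\Big\{1,\frac K{S^{3/2}+S^2w/n}\Big\}.$$

PROOF. Form $L=\lfloor K/S\rfloor$ disjoint blocks of $S$ indices, and set all remaining coefficients to zero. Give the blocks independent random priors as in Lemma 4, with

$$W=\sqrt S+Sw/n,\qquad J=S\,E\kappa(\tau_{1,n}).$$

Fix $t\in[n,n+w)$. By (4.1), the mean of $\sum_{i\in B}\kappa(\tau_{i,t})$ is within $2Sw/n$ of $J$. So, by (4.4), each block satisfies (4.3) with probability at least $3/4$, for an absolute constant $C_1$. With probability at least $1/2$, at least half of the blocks do so.

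Given the design, the blocks are independent and the posterior factors over them. By Lemma 4, some block is $\delta$-split with probability at least

$$\tfrac12\big\{1-(1-\delta/W)^{L/2}\big\}\ge c\min\{1,K/(SW)\}.$$

Average over $t$, and fix lists for which the averaged bound holds.

At time $t$ take the first split block $B$ and the first word $u$ at which it is split. Select

$$v_t=(S\gamma/n)^{-1/2}\sum_{i\in B}u_i\phi_i,$$

and select $v_t=0$ if no block is split. In the former case $\psi_t=(\gamma/(nS))^{1/2}\sum_{i\in B}u_i\theta_i$. Inequality (4.2) gives the stated bound on average over the prior, and hence for some $m$. $\square$

LEMMA 6. *Assume (H), with $n$ large. There are a selection rule and a stopping time $N\in[n,2n]$ such that every $\mathcal F_N$-measurable estimate satisfies*

$$\sup_{m\in\mathcal M}P\big(|T-\psi_N|\ge c\sqrt{K/n}\big)\ge c.$$

PROOF. Use a single block of size $S=\lfloor K\rfloor$, and put $I_t=\sum_i\iota(\theta_iZ_{i,t})$. The law of this process does not depend on $\theta$. By (4.1) and (4.4), $\operatorname{Var}I_t\le CS$ for $t\le2n$. Also $\operatorname{Var}\tau_{i,t}\le Ca^{2s}\to0$, so

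$$EI_{2n}-EI_n=S\{\kappa(2\gamma)-\kappa(\gamma)+o(1)\}\ge cS.$$

Draw a list of $M=\lceil\exp\{(EI_n+EI_{2n})/2\}\rceil$ independent uniform words, and condition on $\theta$ being drawn from the list.

With probability tending to one, $I_n<\log M-1<I_{2n}$ and $|I_t-I_{t-1}|\le Ca^s|Y_t|\le1$ for all $t\le2n$. Then (i) holds at the first $t^*>n$ with $I_{t^*}\ge\log M-1$. The data, $\theta$ and $t^*$ are independent of the other words. Hence (ii) holds at $t^*$ with conditional probability at least $1/2$.

Given the design, the processes $t\mapsto\theta_iZ_{i,t}$ are independent. Each has the law of a Brownian motion with unit drift, read at the times $\tau_{i,t}$. With probability tending to one, at least half of the indices have $\tau_{i,2n}\le3$. Each of these processes stays below 1 up to time $2n$ with probability at least an absolute constant. For small $\delta$, therefore, (iii) holds simultaneously for all $t\le2n$ with probability tending to one.

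By Lemma 3 there is a fixed list for which the posterior is $\delta$-split at some time in $[n,2n]$ with probability at least $1/4-o(1)$. Let $N$ be the first such time, or $2n$ if there is none, and select as in Lemma 5. On $\{N=t\}$ the posterior given $\mathcal F_N$ is the posterior given $\mathcal F_t$, so (4.2) applies. $\square$

Define

$$R(n,w)=\sup_v\inf_T\sup_{m\in\mathcal M}\frac1w\sum_{t=n}^{n+w-1}E(T_t-\psi_t)^2,\qquad R^*(n)=\sup_{v,N}\inf_T\sup_{m\in\mathcal M}E(T_N-\psi_N)^2.$$

Here $v$ runs over selection rules, $T$ over adapted sequences of estimates, and $N$ over stopping times with values in $[n,2n]$.

**THEOREM 3.** *Assume (H), with any $s>0$ and $p\ge1$. The following hold for all large $n$.*

(a) *If $nK^{-1/3}\le w\le n$, then*

$$c\sqrt{K/(nw)}\le R(n,w)\le C\sqrt{K/(nw)}.$$

*The recursion (1.3) attains this order without knowledge of the rule. In particular, $R(n,n)^{1/2}$ is of exact order $n^{-(4s+p)/(8s+4p)}$.*

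(b) *If $1\le w\le nK^{-1/3}$, then $cK^{2/3}/n\le R(n,w)\le CK^{3/4}/n$.*

(c) *$cK/n\le R^*(n)\le CK/n$.*

PROOF. The lower bounds in (a) and (b) follow from Lemma 5 with $S=\lfloor\min\{K^{2/3},(Kn/w)^{1/2}\}\rfloor$. The lower bound in (c) follows from Lemma 6.

For the upper bound in (a), apply Theorem 1 with $\tilde h=\tilde m_n$ and $r^2=CK/n$. For (b), apply (3.3) at each $t$. For (c), use $\langle v_N,\tilde m_n\rangle$ and (3.1). $\square$

## 5. Regression experiments with a finite number of stages.

A *$k$-stage protocol* for $\theta\in R^d$ produces observations

$$Z_j=A_j\theta+\xi_j,\qquad j=1,\dots,k.$$

The $\xi_j$ are independent standard normal vectors, and the design matrix $A_j$ is a known measurable function of $Z_1,\dots,Z_{j-1}$. No bound is placed on $\theta$ or on the $A_j$. We require $G=\sum A_j'A_j$ to be almost surely invertible.

Put $V=(G^{-1})_{11}$. This is the variance that the least squares estimate $\hat\theta_1$ would have if the realized design had been fixed in advance. The price of $k$ stages is

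$$\rho_k(d)=\sup_{\text{protocols}}\ \inf_T\ \sup_{\theta\in R^d}E_\theta\frac{(T-\theta_1)^2}V.$$

Classically $\rho_1(d)=1$. Define $\rho_2^*(d)$ in the same way as $\rho_2(d)$, but with $A_1=\sqrt\tau A$. Here $A$ is fixed, and $\tau$ is observed, uniform on $[1,2]$ and independent of the errors. The second stage may depend on $\tau$.

LEMMA 7. *For $d\ge3$ we have $\rho_k(d)\le kd$, $\rho_2(d)\le Cd^{3/4}$ and $\rho_2^*(d)\le Cd^{1/2}$.*

PROOF. Let $e_1$ be the first coordinate vector and put $b_j=V^{-1/2}A_jG^{-1}e_1$. Then

$$V^{-1/2}(\hat\theta_1-\theta_1)=\sum_jb_j'\xi_j,\qquad\sum_j|b_j|^2=1.$$

Let $P_j$ project on the range of $A_j$. The square of the first sum is at most $\sum|P_j\xi_j|^2$, whose mean is at most $kd$.

For $k=2$, both $b_1$ and $b_2$ are determined by the first stage. If $B$ is an estimate of $b_1'\xi_1$ from that stage, then $T=\hat\theta_1-V^{1/2}B$ has normalized risk at most $1+E(B-b_1'\xi_1)^2$.

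Truncate $b_1'\xi_1$ at a level $D$ with $E(|P_1\xi_1|-D)_+^2\le1$. Truncation does not increase posterior variances. By Lemma A it therefore suffices to bound the mean posterior variance of $b_1'\xi_1=b_1'(Z_1-A_1\theta)$ under each finitely supported prior.

For fixed $A_1$, put $\alpha=A_1\theta$ and $\Sigma=\operatorname{Cov}(\alpha\mid Z_1)$. Apply Lemma 1 with $F=\alpha$, $P=P_1$ and $b=0$. The Jacobian matrix of $a$ is $\Sigma$, and $E|\alpha-a|^4\le16E|P_1\xi_1|^4\le48d^2$. Hence

$$E\,b_1'\Sigma b_1\le(E\operatorname{tr}\Sigma^2)^{1/2}\le Cd^{3/4}.$$

For $A_1=\sqrt\tau A$, put $\alpha=A\theta$. Let $e(\tau)$ be the Bayes mean square error for $\alpha$ at precision $\tau$. It is nonincreasing, and $e(1)\le d$. Introduce a further observation $\sqrt\epsilon\,\alpha+\xi$ with $\epsilon=d^{-1/2}$, which raises the precision to $\tau+\epsilon$. The decomposition used for (3.3) gives

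$$E\operatorname{Var}(b_1'\alpha\mid\tau,Z_1)\le\frac1\epsilon+\int_1^2\{e(\tau)-e(\tau+\epsilon)\}\,d\tau\le\frac1\epsilon+\epsilon d=2\sqrt d.$$

The posterior variance of $b_1'\xi_1$ is $\tau\le2$ times that of $b_1'\alpha$. $\square$

LEMMA 8. *For $d\ge3$ we have $\rho_2(d)\ge cd^{2/3}$ and $\rho_2^*(d)\ge cd^{1/2}$.*

PROOF. Both prices are at least 1, so we may take $d$ large. Write $\theta=(\theta_1,\eta)$, and let the first stage observe $Z_1=\sqrt\tau\,\eta+\xi_1$, with $\tau=1$ in the nonrandom case.

Divide $\eta$ into blocks of size $S$ as in Lemma 5, and use Lemma 4 with $C_1=2$ and $J=S\kappa(1)$. For $\tau=1$ take $S=\lfloor d^{2/3}\rfloor$ and $W=\sqrt S$. For random $\tau$ take $S=W=\lfloor d^{1/2}\rfloor$. In both cases (4.3) holds and there are at least $cW$ blocks. We thus obtain a prior for $\eta$ and a vector $v=v(\tau,Z_1)$, with $|v|\le1$, such that every randomized first-stage estimate of $v'\eta$ errs by at least $c\sqrt S$ with probability at least $c$.

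Let the second stage observe $Z_2=\theta_1+v'\eta+\xi_2$. Then $V=1+|v|^2/\tau\le2$. Give $\theta_1$ an independent $N(0,D^2)$ prior. For any estimate $T$,

$$\theta_1-T=(Z_2-T-\xi_2)-v'\eta.$$

As $D\to\infty$, the law of $(\eta,\tau,Z_1,\xi_2,Z_2)$ is within $o(1)$ in total variation of the law under which $Z_2\sim N(0,D^2)$ is independent of the other variables. Under the latter law, $Z_2-T-\xi_2$ is a randomized first-stage estimate. Hence $P(|T-\theta_1|\ge c\sqrt S)\ge c-o(1)$. $\square$

With three stages, two values of $\theta_1$ can be made exactly indistinguishable. As in the examples of Lai and Wei (1982) and Lattimore (2023), past responses are fed back as covariates. A sign symmetry lets us do this in a few large steps.

LEMMA 9. *For $k,d\ge3$ we have $\rho_k(d)\ge(k-2)q/16$, where $q=\lfloor(d-1)/2\rfloor$.*

PROOF. Write $\theta=(\theta_1,\eta_1,\eta_2)$ with $\eta_1,\eta_2\in R^q$. If one coordinate remains, set it to zero and observe it separately in the first stage. Extend the notation by $\eta_{j+2}=\eta_j$. With $\lambda_j^2=2^{j-1}$ and $U_{-1}=U_0=0$, use the protocol

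$$Z_j=\lambda_j(\eta_j-\theta_1U_{j-1})+\xi_j,\qquad U_j=\tfrac12(U_{j-2}+Z_j/\lambda_j).$$

For the prior, let $\theta_1$ be a random sign, let $\eta_1$ be independent and standard normal, and put $\eta_2=\theta_1\eta_1$. Thus $\eta_{j+1}=\theta_1\eta_j$ for all $j$.

We claim that, given $\theta_1$ and the first $j-1$ stages,

$$\eta_j\sim N\big(U_{j-2}+\theta_1U_{j-1},\ \lambda_j^{-2}I_q\big).\tag{5.1}$$

This holds for $j=1$. If it holds for $j$, the conditional law of $Z_j$ is $N(\lambda_jU_{j-2},2I_q)$. After $Z_j$ is observed, $\eta_j$ is normal with mean $U_j+\theta_1U_{j-1}$ and covariance $\lambda_{j+1}^{-2}I_q$. Multiplying by $\theta_1$ gives (5.1) for $j+1$.

The conditional law of $Z_j$ does not involve $\theta_1$. So the data are independent of $\theta_1$, and every estimate has normalized Bayes risk at least $E(1/V)$. Moreover, $U_j-U_{j-2}\sim N(0,2^{-j}I_q)$.

Since $U_2\ne0$ almost surely, $G$ is invertible, and $1/V$ is the minimum of $x'Gx$ over vectors $x$ with first coordinate 1. Pairing stage $j$ with stage $j+2$, which uses each stage at most twice, we obtain

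$$\frac1V=\min_{y_{j+2}=y_j}\sum_{j=1}^k\lambda_j^2|y_j-U_{j-1}|^2\ge\frac14\sum_{j=1}^{k-2}\lambda_j^2|U_{j+1}-U_{j-1}|^2.$$

Each term of the last sum has mean $q/4$. $\square$

Since $q\ge d/4$ and $k-2\ge k/3$, Lemmas 7–9 prove the main result of this section.

**THEOREM 4.** *In Gaussian linear regression with unit error variance, unrestricted covariates and a known protocol, for all $d\ge3$,*

$$cd^{2/3}\le\rho_2(d)\le Cd^{3/4},\qquad cd^{1/2}\le\rho_2^*(d)\le Cd^{1/2},$$

*and*

$$\frac{kd}{192}\le\rho_k(d)\le kd\qquad\text{for every }k\ge3.$$

REMARKS. 1. The quantity $R(n,n)$ is also the risk at a sample size drawn uniformly from $\{n,\dots,2n-1\}$, independently of the data. By Theorem 3 it is smaller, by a power of $n$, than the minimax risk at each single sample size in that range. There is no contradiction, because the least favorable regression functions change with the sample size.

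2. Letting $s\downarrow0$ in Theorem 3(a) shows that the exponent of $w$ in the bound $3\sigma^2/\sqrt w$ of Theorem 1 cannot be improved under (1.1) alone.

3. The estimates in Theorem 2, and the two-stage estimates in Lemma 7, come from the minimax theorem and are not explicit. We have not determined the exact orders of $R(n,1)$ and $\rho_2(d)$. The bounds at a prescribed sample size do nearly meet in the tail. By (3.4) and Lemma 5 with $S=\lfloor K\rfloor$, for each sufficiently small fixed $\epsilon>0$ the minimax probability of an error of at least $\epsilon\sqrt{K/n}$, under the least favorable rule, lies between $cK^{-1/2}$ and $C\epsilon^{-4}K^{-1/2}\log n$.
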